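# The Price of Local Iteration Counters in Hogwild!

Claude

*Autonomous unpublished manuscript*

## Abstract

Hogwild! with diminishing step sizes has mean squared error $O(1/T)$ on smooth strongly convex problems if its cores know the global iteration number. Nguyen et al. (2018) suggest that cores of equal speed can use their own counters instead. We determine the cost of doing so when speeds differ. Each of $P\ge2$ cores follows an arbitrary predetermined list of nonnegative step sizes and may fall behind its fair share of the iterations by a factor $S$. We bound the worst-case error over all dimensions and all sample-independent interleavings, for fixed $P$, fixed delay, condition number at least 3 and large $T$.

Let $\Lambda=\max\{1,\ln\min(S,T)\}$. If $T$ is known, the optimal error is of order $\Lambda/T$ for the last iterate, and of order $\Lambda^{(2P-2)/(2P-1)}/T$ when the output may be any function of the run. If $T$ is unknown, the optimal asymptotic error of the last iterate is of order $S/T$ for finite $S$. If $T$ is unknown and the lag is unbounded, the optimal exponent of $1/T$ over all outputs drops from $1$ to $1/2$. The lower bounds hold even when no gradient is stale.

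## 1 Introduction

Consider the problem
$$\min_{w\in\mathbb R^d}\ \{F(w)=\mathbb E[f(w;\xi)]\},$$
with unbiased gradients $\nabla f(w;\xi)$ and minimizer $w_*$. We work in the setting of Nguyen et al. (2018), which needs no uniform bound on the gradients.

**Assumption 1.** $F$ is $\mu$-strongly convex and every $f(\cdot;\xi)$ is $L$-smooth.

**Assumption 2.** $2\mathbb E\|\nabla f(w_*;\xi)\|^2\le N$ and $\|w_0-w_*\|\le R$.

Under these assumptions, Nguyen et al. (2018, Theorems 5 and 6) prove that Hogwild! with step sizes of order $1/(\mu t)$ has error $O(N/(\mu^2t))$. Here $t$ counts the iterations of all cores together, so it is a shared quantity in a method designed to avoid coordination. Their Remark 5 proposes that each core estimate $t$ from its own count, assuming that all cores work at the same speed. Niu et al. (2011, Section 5.2) had already raised the problem of agreeing on when to reduce the step size. They left runs in which cores disagree unanalyzed.

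The assumption on speeds matters. Suppose that two cores each use step size $1/(\mu i)$ in their own $i$-th iteration, and one of them sleeps until the last iteration. Its first step then leaves a constant error. But the cores could use other schedules, which need not be monotone or identical, and one could return an average or a well-chosen iterate. We ask how much of the $1/T$ rate such changes can recover.

Local clocks have a long history in asynchronous stochastic approximation (Tsitsiklis et al., 1986; Borkar, 1998), where convergence is proved when update frequencies are comparable. Gossip methods similarly estimate global time from Poisson clocks (Colin et al., 2026). A constant step size needs no clock, and gives the rate $1/T$ up to logarithms when $T$ is known; see Stich et al. (2021).

The closest lower bounds are the following. Nguyen, Nguyen and van Dijk (2019) show that no step size sequence for serial SGD beats the order $N/(\mu^2T)$. Alistarh et al. (2018) show that an adversary can slow fixed-step lock-free SGD through stale gradients; their algorithm has a shared counter. Ge et al. (2019), Jain et al. (2019) and Kornowski and Shamir (2026) separate known from unknown horizons for the last iterate of serial methods. We know of no earlier lower bound caused by local counters alone.

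### 1.1 Contribution

Let $L\ge3\mu$, and fix the delay and the number of cores $P\ge2$. For the lag $S$ defined in Section 2, put
$$\Lambda=\max\{1,\ln\min(S,T)\},\qquad \theta=\frac{2P-2}{2P-1}.$$
For predetermined local step sizes and sample-independent interleavings, we obtain the following optimal worst-case errors for large $T$. The table omits $N/\mu^2$ and factors depending only on $P$.

| | Last iterate | Arbitrary output |
|---|---|---|
| $T$ known | $\Lambda/T$ | $\Lambda^{\theta}/T$ |
| $T$ unknown (in the $\limsup$ sense) | $S/T$, for $S<\infty$ | $T^{-1/2+o(1)}$, for $S=\infty$ |

- Our main result is the exponent $\theta=\frac23,\frac45,\frac67,\dots$ for $P=2,3,4,\dots$ cores. The lower bound uses a recursive interleaving of the cores. The matching schedule contains nested stretches of small steps.
- Knowing the horizon reduces the cost of lag for the last iterate from $S$ to $\ln S$.
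- With neither a horizon nor a bound on the lag, no averaging, extrapolation or other processing of the run attains $O(T^{-\gamma})$ for any $\gamma>1/2$.

The lower bounds use convex components and exact reads. They hold in dimension 1 for the last iterate and in dimension $\lceil\ln 2T\rceil$ for arbitrary outputs. The upper bounds allow non-convex components and inconsistent reads.

### 1.2 Organization

Section 2 defines the model and reduces it to two scalar recursions. Sections 3 and 4 treat known and unknown horizons. All proofs are in the appendices.

## 2 Framework for Local Step Sizes

### 2.1 Recursion

Core $p$ holds a deterministic *list* $\eta^p_1,\eta^p_2,\ldots\ge0$. An *order* is a deterministic sequence $p_0,\dots,p_{T-1}$ of cores. Let $n_p(t)$ be the number of $j<t$ with $p_j=p$. Iteration $t$ uses the next entry of core $p_t$, namely $\eta_t=\eta^{p_t}_{n_{p_t}(t)+1}$. With i.i.d. samples $\xi_t$, the recursion is
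$$w_{t+1}=w_t-\eta_tg_t,\qquad g_t=\nabla f(\hat w_t;\xi_t).$$

**Assumption 3 (delay $\tau\ge1$).** The read vector is
$$\hat w_t=w_t+\sum_{j=\max(0,t-\tau)}^{t-1}\eta_jM_{t,j}\,g_j,$$
where the $M_{t,j}$ are diagonal 0/1 matrices determined by $\xi_0,\dots,\xi_{t-1}$.

Reads are *exact* if all $M_{t,j}$ vanish.

**Assumption 4 (lag $S\in[1,\infty]$).** For all $p$ and all $t\le T$, we have $n_p(t)\ge\lfloor t/(SP)\rfloor$.

Thus $S=1$ expresses equal speeds and $S=\infty$ imposes no restriction. The assumption concerns cumulative progress, so a core may pause as long as it does not fall too far behind.

A *rule* $\mathcal A$ consists of $P$ lists and an output $\tilde w_T$. The output is any measurable function of the order and of $(\hat w_t,g_t)_{t<T}$. The lists may depend on $\mu,L,N,R,\tau,P,S$ and $T$, but not otherwise on the problem or its dimension. The rule is *horizon-free* if its lists do not depend on $T$. Define
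$$\operatorname{Err}_T(\mathcal A)=\sup\ \mathbb E\|\tilde w_T-w_*\|^2,$$
where the supremum is over all dimensions, problems, reads and orders satisfying Assumptions 1–4.

### 2.2 Reduction to Scalar Recursions

The first lemma is a routine perturbed-iterate estimate in the style of Mania et al. (2017) and Leblond et al. (2018). We need a version in which consecutive step sizes are unrelated.

**Lemma 1.** *Let Assumptions 1–3 hold, and suppose that $h_t=\mu\eta_t\le\bar h:=\mu^2/(16L^2\tau^2)$ for all $t$. Define*
$$U_0=\frac{\mu^2R^2}{2N},\qquad U_{t+1}=(1-h_t)U_t+h_t^2. \tag{1}$$
*Then $\mathbb E\|w_t-w_*\|^2\le 2NU_t/\mu^2$.*

The sequence $U_t$ depends only on the lists and the order. A rule may therefore return the *selected iterate* $w_{t^*}$, where $t^*$ minimizes $U_t$ over $t\le T$.

The next lemma bounds every output from below by a similar minimum.

**Lemma 2.** *Let $L\ge3\mu$. Fix lists and an order, put $h_t=2\mu\eta_t$, and define*
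$$V_0=\frac{2\mu^2R^2}{N},\qquad V_{t+1}=(1-h_t)^2V_t+h_t^2. \tag{2}$$
*With exact reads, the following hold for problems that have convex components and satisfy Assumptions 1 and 2.*

*(a) Some problem in dimension 1 has $\mathbb E\|w_T-w_*\|^2=NV_T/(8\mu^2)$.*

*(b) For every output and every $d\ge\ln 2T$, some problem in dimension $d$ has*
$$\mathbb E\|\tilde w_T-w_*\|^2\ge c_0\frac{N}{\mu^2}\min_{t\le T}V_t,$$
*where $c_0>0$ is an absolute constant.*

Part (b) applies the classical two-point method with a local perturbation (Tsybakov, 2009). It moves the minimizer within a ball that the run is unlikely to enter. A related use of rapidly changing curvature appears in the ROOT-SGD paper (arXiv:2407.10955, Theorem 2), which shows that Polyak–Ruppert averaging can be suboptimal without a Lipschitz Hessian.

## 3 Convergence With a Known Horizon

In all theorems, $L\ge3\mu$, $N,R>0$ and $P\ge2$. The constant $c>0$ is absolute and $C_P$ depends only on $P$. The threshold $T_0$ depends on $\mu,L,N,R,\tau,P$, but not on $S$.

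**Theorem 1 (arbitrary output).** *For all $T\ge T_0$ and $S\in[1,\infty]$,*
$$c\,\frac{N\Lambda^\theta}{\mu^2T}\ \le\ \inf_{\mathcal A}\operatorname{Err}_T(\mathcal A)\ \le\ C_P\frac{N\Lambda^\theta}{\mu^2T}.$$
*The upper bound is attained with identical lists and the selected iterate.*

**Theorem 2 (last iterate).** *For all $T\ge T_0$ and $S\in[1,\infty]$,*
$$c\,\frac{N\Lambda}{\mu^2T}\ \le\ \inf_{\mathcal A:\ \tilde w_T=w_T}\operatorname{Err}_T(\mathcal A)\ \le\ C_P\frac{N\Lambda}{\mu^2T}.$$

**Remark 1.** For $S=\infty$, the upper bound in Theorem 2 is the familiar one for a constant step size. The lower bound shows that, already with two cores, no local schedule improves its order. Theorem 1 shows that processing the run does help: the optimal error for two cores is of order $(\ln T)^{2/3}/T$.

**Remark 2.** The exponent has the following informal explanation. To hold the error at $m/T$, an order must inject noise about once every $T/m$ iterations. A list that forgets the initial error needs steps of average size $\Lambda/T$, and so supplies $\rho\approx(\Lambda/m)^2$ injections per such period. The list can separate its injections by quiet stretches. However, one core can cover $\rho$ quiet periods of a second core, which then covers $\rho^2$ periods of a third, and so on. The balance $\rho^{P-1}\approx m$ gives $m\approx\Lambda^\theta$.

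## 4 Convergence Without a Known Horizon

The schedule proposed by Nguyen et al. (2018) is horizon-free. All such schedules are much more sensitive to lag. Put $E=\lceil2/\bar h\rceil$.

**Theorem 3 (last iterate).** *Let $S<\infty$. Every horizon-free rule with output $w_T$ satisfies*
$$\limsup_{T\to\infty}\,T\operatorname{Err}_T(\mathcal A)\ge \frac{c\,SN}{P\mu^2}.$$
*For the lists $\eta^p_i=2/(\mu(i+E))$, this $\limsup$ is at most $8P^2SN/\mu^2$. If $S=\infty$, no horizon-free rule with output $w_T$ has $\operatorname{Err}_T(\mathcal A)\to0$.*

Other outputs restore convergence for $S=\infty$, at a polynomially slower rate.

**Theorem 4 (arbitrary output).** *Let $S=\infty$. For every horizon-free rule and every $\gamma>1/2$,*
$$\limsup_{T\to\infty}\,T^\gamma\operatorname{Err}_T(\mathcal A)=\infty.$$
*The lists $\eta_i^p=\bar h/(\mu\sqrt i)$ with the selected iterate give*
$$\operatorname{Err}_T(\mathcal A)\le \frac{PN\ln T}{\mu^2\sqrt T}\qquad\text{for }T\ge T_0.$$

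**Remark 3.** Steps of order $1/\sqrt i$ are usually recommended when strong convexity is absent or its constant is unknown (Nemirovski et al., 2009). In Theorem 4 they have the optimal exponent although $\mu$ is known. As always for $\operatorname{Err}_T$, the worst problem and order may depend on $T$.

## 5 Conclusion

For predetermined local step sizes, the $O(1/T)$ rate of Hogwild! cannot hold uniformly in the lag between cores. The loss is polylogarithmic when the horizon is known, and polynomial when neither the horizon nor a lag bound is available. It occurs without stale gradients and cannot be removed by processing the run.

We have not determined the optimal constants as functions of $P$, or the horizon-free rate for arbitrary outputs with finite $S$. Randomized step sizes and step sizes that react to the observed data are outside our model.

---

## A Useful Facts About the Scalar Recursions

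From now on, list entries are rescaled: by $\mu$ when we use (1), and by $2\mu$ when we use (2).

**Lemma 3.** *Recursion (2), from any $V_0>0$, has the following properties.*

*(a) $V_t>0$ and $1/V_{t+1}\le1/V_t+1$.*

*(b) If $V_r<v$ for all $s\le r\le t$, then $\sum_{r=s}^{t-1}(h_r^2-2vh_r)<v$.*

*(c) If $0<Z\le\min(V_s,1/4)$, then for $t\ge s$,*
$$V_t\ge Z\exp\Big(-3\sum_{s\le r<t:\ h_r<2Z}h_r\Big).$$

*Proof.* The minimum of $(1-h)^2V+h^2$ over $h$ is $V/(1+V)$, which gives (a). Summing $V_{r+1}\ge V_r-2h_rV_r+h_r^2$ gives (b).

For (c), use induction and the fact that the update is nondecreasing in $V$. Let $Z'\le Z$ be the current lower bound. If $h\ge2Z$, the update maps $Z'$ to at least $Z'+h(h-2Z')\ge Z'$. Otherwise $h<1/2$, and then $(1-h)^2\ge e^{-3h}$. ∎

**Lemma 4.** *Suppose that each list opens with a finite or infinite run of entries $2/(i+E)$, $i=1,2,\dots$, and that all later entries are at most $H\le\bar h$. If every core has used at least $n\ge1$ opening entries by time $t$, then*
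$$U_t\le \frac{U_0E^2}{n^2}+\frac{4P}{n}+H.$$

*Proof.* Unrolling (1) gives
$$U_t=U_0\prod_{r<t}(1-h_r)+\sum_{s<t}h_s^2\prod_{s<r<t}(1-h_r),$$
and all factors $1-h_r$ lie in $[0,1]$. Since $\sum_s h_s\prod_{s<r<t}(1-h_r)\le1$, the later entries contribute at most $H$.

Consider a core that has used $k\ge n$ opening entries. In their terms, keep only the factors from that core's own opening entries. As
$$\prod_{j=i+1}^k\Big(1-\frac2{j+E}\Big)\le\Big(\frac{i+E}{k+E}\Big)^2,$$
these terms sum to at most $4k/(k+E)^2\le4/n$. The same inequality with $i=0$ bounds the initial term. ∎

## B Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

Write $A_t=\mathbb E\|w_t-w_*\|^2$, $D_t=\mathbb E\|\hat w_t-w_t\|^2$ and $b_t=\eta_t^2\mathbb E\|g_t\|^2$, with $b_t=0$ for $t<0$. Put
$$B_t=\sum_{i=1}^\tau b_{t-i},\qquad Y_t=\sum_{i=1}^\tau\frac{\tau+1-i}{\tau}\,b_{t-i}.$$
Then $D_t\le\tau B_t$, $Y_t\le B_t$ and $Y_{t+1}=Y_t+b_t-B_t/\tau$.

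Strong convexity and smoothness give
$$\langle\nabla F(\hat w_t),w_t-w_*\rangle\ge\mu\|w_t-w_*\|^2-L\|\hat w_t-w_t\|\,\|w_t-w_*\|.$$
The sample $\xi_t$ is independent of $(w_t,\hat w_t)$. Using Young's inequality, and smoothness of the components for the second bound, we obtain
$$A_{t+1}\le\big(1-\tfrac32\mu\eta_t\big)A_t+\frac{2L^2}{\mu}\eta_tD_t+b_t,\qquad b_t\le\eta_t^2\big(4L^2A_t+4L^2D_t+N\big).$$
The step size condition implies $8L^2\eta_t\le\mu/2$ and $3L^2\eta_t\tau/\mu\le1/(2\tau)$. Hence
$$\begin{aligned}A_{t+1}+Y_{t+1}&\le(1-\mu\eta_t)A_t+Y_t+\frac{3L^2}{\mu}\eta_t\tau B_t-\frac{B_t}\tau+2N\eta_t^2\\&\le(1-\mu\eta_t)A_t+\Big(1-\frac1{2\tau}\Big)Y_t+2N\eta_t^2.\end{aligned}$$
Since $\mu\eta_t\le1/(2\tau)$, induction gives $A_t+Y_t\le2NU_t/\mu^2$. ∎

### B.2 Proof of Lemma 2

Measure $w$ in units of $\sqrt{N/(8\mu^2)}$ and rescale $f$ so that $\mu=1/2$, $L\ge3/2$ and $N=2$. The step sizes become $h_t$, and $V_0=R^2/4$. Choose $z$ with $\|w_0-z\|^2=V_0$. All our problems have the form
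$$f(w;\xi)=F(w)+\langle\xi,w\rangle,\qquad \xi\sim\mathcal N(0,I/d).$$

For $F_0(w)=\frac12\|w-z\|^2$, we have $w_t-z\sim\mathcal N(m_t,\sigma_t^2I/d)$ with $\|m_t\|^2+\sigma_t^2=V_t$. This proves (a).

For $\lambda>0$, the inequality $e^{-y}\le(1+2y/d)^{-d/2}$ for $y\ge0$ gives
$$\mathbb Ee^{-\lambda\|w_t-z\|^2}=\Big(1+\frac{2\lambda\sigma_t^2}d\Big)^{-d/2}\exp\Big(\frac{-\lambda\|m_t\|^2}{1+2\lambda\sigma_t^2/d}\Big)\le\Big(1+\frac{2\lambda V_t}d\Big)^{-d/2}.$$
Markov's inequality with $\lambda=e^3d/(2V_t)$ yields $\mathbb P(\|w_t-z\|^2\le e^{-3}V_t)\le e^{-d}$. Set $r^2=e^{-3}\min_{t\le T}V_t$. The event $\mathcal G$ that the run on $F_0$ has $\|w_t-z\|>r$ for all $t<T$ has probability at least $1-Te^{-d}\ge1/2$.

Fix a smooth function $\chi$ equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Let $\psi(w)=\langle e_1,w\rangle\chi(\|w\|)$. The Hessian of $\chi(\|w\|)$ has eigenvalues $\chi''(\|w\|)$ and $\chi'(\|w\|)/\|w\|$. Therefore $\|\nabla^2\psi\|\le C/2$ for some $C\ge4$ independent of $d$. With $s=r/C$, define
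$$F_\pm(w)=F_0(w)\mp sr\,\psi\big((w-z)/r\big).$$
The Hessians of $F_\pm$ lie between $\frac12I$ and $\frac32I$. Their minimizers are $z\pm se_1$, which are within distance $R$ of $w_0$. Both functions equal $F_0$ outside the ball of radius $r$ about $z$.

Use the same samples for all three functions. On $\mathcal G$ the runs coincide, and so do their outputs. The squared distances from any point to $z+se_1$ and $z-se_1$ sum to at least $2s^2$. One of $F_\pm$ therefore has expected error at least $s^2/2$, which proves (b). ∎

## C Analysis for a Known Horizon

### C.1 Lower Bounds

**Lemma 5.** *Let $y\ge1$, $x=e^{40y}\le\sqrt T/2$ and $V_0\ge x/T$. For any $P\ge2$ lists, there are orders (with no restriction on lag) as follows.*

*(a) Some order has $V_t\ge y^\theta/(16T)$ for all $t\le T$.*

*(b) For each $T'\le T$, some order has $V_{T'}\ge y/(8T)$.*

*Proof.* For an integer $1\le m\le y$ chosen below, put $n=\lceil T/m\rceil$ and $v=1/n$. Then
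$$\max\Big(\frac1T,\frac m{2T}\Big)\le v\le \frac mT.$$

Cut each list into consecutive *pieces*. A piece ends as soon as the sum of its squared entries reaches $9v$, and is then *hot*. If this does not happen within $n$ entries, it ends after $n$ entries and is *cold*. We use two facts.

**Fact 1.** *If a hot piece runs without interruption, then $V\ge v$ at some time during it, endpoints included.*

Let $Q\ge9v$ be its sum of squares. If the fact failed, Lemma 3(b) and Cauchy–Schwarz would give
$$v>Q-2v\sqrt{nQ}=Q-2\sqrt{vQ}\ge3v.$$

**Fact 2.** *If the first $t\le T$ iterations use entries from at most $8y^2/m$ pieces, then $V_t\ge v$.*

Apply Lemma 3(c) with $Z=x/T$, noting that $2Z\le T^{-1/2}\le\sqrt v$. Within one piece, the squares of the entries below $2Z$ sum to at most $10v$. By Cauchy–Schwarz, all such entries used so far sum to at most $(80y^2Tv/m)^{1/2}<9y$. Thus $V_t\ge e^{40y-27y}/T\ge m/T\ge v$.

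*Proof of (b).* Take $m=\lfloor y\rfloor$. Suppose that core 2 completes a hot piece within its first $T'$ entries. Run core 1 and then core 2, switching so that this piece ends at time $T'$. Fact 1 and Lemma 3(a) give $V_{T'}\ge1/(2n)\ge y/(8T)$. Otherwise run core 2 alone. It uses at most $m$ pieces, and Fact 2 applies.

*Proof of (a).* Take
$$m=\lfloor y^\theta\rfloor,\qquad \rho=\lfloor y^{2/(2P-1)}\rfloor+1.$$
Then $\rho^{P-1}\ge m$ and $\rho m^2\le2y^2$. Let $J$ be the least integer $J\ge2$ with $\rho^{J-1}\ge m$. We have $J\le P$ and $\rho^{J-2}\le m$. The order uses cores $1,\dots,J$ in two stages, and is cut off after $T$ iterations.

**Preparation.** For $p<J$, group the pieces of core $p$ into consecutive *segments*. A segment ends as soon as it contains $\rho^p$ hot pieces, and is then *rich*, or $\rho^{p-1}$ cold pieces, and is then *poor*. Run the cores $p<J$ one after another, each up to the start of its first rich segment. A core with no rich segment runs until the cutoff.

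At most $T/n\le m$ cold pieces are completed in this stage. A poor segment has fewer than $\rho$ hot pieces per cold piece, so the completed segments contain at most $(\rho+1)m$ pieces. The segment in progress contains at most $(\rho+1)\rho^{J-2}\le(\rho+1)m$ pieces. The total is at most $4\rho m\le8y^2/m$. By Fact 2, $V_t\ge v$ throughout the preparation.

**Relay.** Now call $\mathrm{Heat}(J)$ repeatedly, where $\mathrm{Heat}(p)$ is the following procedure.

1. While the next piece of core $p$ is cold, call $\mathrm{Heat}(p-1)$ and then run that cold piece.
2. Run the next piece of core $p$, which is hot.

We check that $\mathrm{Heat}(0)$ is never called. Each call to $\mathrm{Heat}(J-1)$ is followed by $n$ iterations of core $J$. Hence there are at most $m\le\rho^{J-1}$ such calls before the cutoff.

Each call to $\mathrm{Heat}(p)$ uses exactly one hot piece of core $p$, as its last piece. If $p<J$ and there are at most $\rho^p$ calls, core $p$ stays inside its rich segment. It then meets fewer than $\rho^{p-1}$ cold pieces, and so makes fewer than $\rho^{p-1}$ calls to $\mathrm{Heat}(p-1)$. Downward induction shows that there is no call to $\mathrm{Heat}(0)$.

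Every cold piece in the relay directly follows a hot piece. By Fact 1 and the bound at the end of the preparation, every time in the relay is at most $3n$ iterations after a time with $V\ge1/n$. Lemma 3(a) gives
$$V_t\ge\frac1{4n}\ge\frac m{8T}\ge\frac{y^\theta}{16T}.\qquad∎$$

**Proof of the lower bounds in Theorems 1 and 2.** Let $T\ge V_0^{-2}$. If $\Lambda<120$, use the round-robin order. Lemma 3(a) gives $V_t\ge1/(2T)\ge\Lambda/(240T)$ for all $t\le T$, and Lemma 2 applies.

Otherwise put $y=\Lambda/120$ and $x=e^{40y}=\min(S,T)^{1/3}$. Then $2x\le x^{3/2}\le\min(S,\sqrt T)$. Begin with $\lfloor T/(SP)\rfloor$ rounds of round robin. After this opening, every continuation satisfies Assumption 4. Throughout the opening,
$$\frac1{V_t}\le\sqrt T+\frac TS\le\frac Tx.$$
Apply Lemma 5 to the remaining lists, with $T'$ the number of remaining iterations. Part (a) gives an order with $\min_{t\le T}V_t\ge\Lambda^\theta/(1920T)$. Part (b) gives an order with $V_T\ge\Lambda/(960T)$. Lemma 2 completes both proofs. ∎

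### C.2 Upper Bounds

Every core receives the same list, consisting of an opening and a main part. The main part has entries at most $H=O_P(\Lambda/T)$, so $H\le\bar h$ for large $T$. Put $t_0=\lceil T/2\rceil$.

If $S\le\sqrt T$, the opening consists of the entries $2/(i+E)$ for $i\le\lfloor T/(2SP)\rfloor$. By Assumption 4, all cores finish it by time $t_0$. Lemma 4 gives $U_{t_0}\le H+10P^2S/T$ for large $T$.

If $S>\sqrt T$, the opening is empty. Then $U_{t_0}\le H+U_0$, and $U_0\le\sqrt T\le e^{3\Lambda}/T$ for large $T$.

After time $t_0$, recursion (1) gives $U_{t+1}-H\le(1-h_t)(U_t-H)$. In both cases, therefore,
$$U_t\le H+\frac{10P^2}{T}\exp\Big(3\Lambda-\sum_{r=t_0}^{t-1}h_r\Big)\qquad(t\ge t_0). \tag{3}$$

**Proof of the upper bound in Theorem 2.** Let all entries of the main part equal $H=8\Lambda/T$. Since $T-t_0\ge3T/8$, (3) gives $U_T\le(8\Lambda+10P^2)/T$. Apply Lemma 1. ∎

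**Proof of the upper bound in Theorem 1.** Let $q=\lfloor\Lambda^{1/(2P-1)}/(2P)\rfloor$. If $q<2$, then $\Lambda\le4P\Lambda^\theta$ and the preceding lists suffice. Otherwise set
$$a=\Big\lfloor\frac{T}{2^{P+4}\Lambda}\Big\rfloor,\qquad H=\frac2a,\qquad\delta=\frac Hq,\qquad M=2Pq^2.$$
Define finite sequences $W_1,\dots,W_P$ as follows.

- $W_1$ consists of $(q+1)a$ entries $H$, followed by $\frac2a,\frac2{a+1},\dots,\frac2{qa-1}$.
- $W_{j+1}$ consists of $M$ copies of $W_j$, followed by a *gap* of $M|W_j|$ entries $\delta$.

The main part repeats $W_P$ forever. We have $|W_j|=2qa(2M)^{j-1}$, so
$$P|W_P|=\frac a2(4P)^Pq^{2P-1}\le\frac T{32}. \tag{4}$$

At least a fraction $2^{-P}$ of the entries of $W_P$ equal $H$. Put $t_1=t_0+\lceil T/4\rceil$. By periodicity and (4), at least $2^{-P}(T/4-P|W_P|)\ge2^{-P-3}T$ of the steps between $t_0$ and $t_1$ equal $H$. Also $H\ge2^{P+5}\Lambda/T\ge10P^2/T$. Hence (3) gives $U_t\le2H$ for all $t\ge t_1$.

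Call a subinterval of $[t_1,T]$ *bad* if $U_t>2\delta$ throughout it, endpoints included. Call a core *active* in an interval if it uses an entry other than $\delta$ there.

**Claim.** *For $1\le j\le P$, no core runs through a whole copy of $W_j$ within a bad interval that has at most $j$ active cores.*

For $j=1$, a core running through $W_1$ is the only active one. Before its decreasing run, $U\le2H=4/a$. If $U\le4/i$, then the entry $2/i$ gives
$$U\le\frac4i-\frac4{i^2}\le\frac4{i+1}.$$
Steps of the other cores preserve these bounds, because each replaces $U$ by a convex combination of $U$ and $\delta=2/(qa)$. At the end, $U\le4/(qa)=2\delta$, so the interval is not bad.

Assume the claim for some $j<P$. Suppose that a core runs through $W_{j+1}$ in a bad interval with at most $j+1$ active cores. Let $I$ be the subinterval in which it runs the final gap. This core is not active in $I$, so $I$ is bad and has at most $j$ active cores.

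By the induction hypothesis, no core runs through a copy of $W_j$ in $I$. The main part is made of copies of $W_j$ and entries $\delta$. Thus each active core uses fewer than $2|W_j|$ entries other than $\delta$ in $I$.

Each of these entries raises $U$ by at most $H^2$. Each entry $\delta$ lowers $U$ by $\delta(U-\delta)>\delta^2$, and $I$ contains at least $M|W_j|$ of them. Since $U$ starts at no more than $2H=aH^2\le|W_j|H^2$ and stays nonnegative,
$$M|W_j|\delta^2\le(2j+1)|W_j|H^2.$$
This says that $M\le(2P-1)q^2$, contradicting $M=2Pq^2$. The claim follows.

By (4), the interval $[t_1,T]$ contains at least $2P|W_P|$ iterations. Some core therefore runs through a whole copy of $W_P$ in it. By the claim for $j=P$, this interval is not bad, and so
$$\min_{t\le T}U_t\le2\delta=\frac4{qa}\le P\,2^{P+9}\,\frac{\Lambda^\theta}T.$$
Lemma 1 gives the bound for the selected iterate. ∎

## D Analysis Without a Known Horizon

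### D.1 Proof of Theorem 3

The upper bound follows from Lemmas 1 and 4, with $H=0$ and $n=\lfloor T/(SP)\rfloor$.

For the lower bound, Lemma 2(a) reduces the task to bounding $TV_T$. If $S<2$, Lemma 3(a) suffices. Let $2\le S<\infty$, and put $\kappa=1/(6P)$. The $j$-th *block* of a list consists of its entries with indices in $(2^j,2^{j+1}]$.

Suppose first that all but finitely many blocks have sum at most $\kappa$. Under round robin, for large $j$, the steps between times $P2^j$ and $P2^{j+1}$ sum to at most $1/6$. Thus $V$ is multiplied by at least $(5/6)^2>1/2$ while time doubles, and $TV_T$ is unbounded.

Otherwise, for infinitely many $n=2^j$, the $j$-th block of some core has sum $\kappa'\ge\kappa$. Put $T=\lfloor SPn\rfloor$. Run $n$ rounds of round robin, then run a different core until time $T-n$, and finally run this block. This order satisfies Assumption 4.

Let $v=\kappa^2/(3n)$. If $V<v$ throughout the block, Lemma 3(b) and Cauchy–Schwarz give
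$$v>\kappa'\Big(\frac{\kappa'}n-2v\Big)\ge\kappa\Big(\frac\kappa n-2v\Big)\ge v,$$
which is impossible. Lemma 3(a) now yields $V_T\ge1/(1/v+n)\ge1/(109P^2n)$. Hence $TV_T\ge S/(218P)$.

Finally, let $S=\infty$. If all entries vanish, then $V_T=V_0$. Otherwise fix an entry $h>0$. For every large $T$, some order uses it last, and then $V_T\ge h^2$. ∎

### D.2 Proof of Theorem 4

**Upper bound.** For every order,
$$\sum_{t<T}h_t\ge\bar h\sqrt T,\qquad\sum_{t<T}h_t^2\le P\bar h^2(1+\ln T).$$
Let $v=2P\bar h(1+\ln T)/\sqrt T$, and suppose that $U_t>v$ for all $t\le T$. Then (1) gives $U_{t+1}\le U_t\exp(-h_t+h_t^2/v)$. Thus $U_T\le U_0e^{-\bar h\sqrt T/2}<v$ for large $T$, a contradiction. Lemma 1 and $\bar h\le1/16$ give the stated bound.

**Lower bound.** Let $G(T)$ be the maximum of $\min_{t\le T}V_t$ over all orders. If the assertion fails, Lemma 2(b) gives $G(T)=o(T^{-\gamma})$ for some $\gamma\in(1/2,1)$. In particular, some list has a positive entry.

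For $v>0$, call an entry *$v$-large* if it is at least $\sqrt v$ and its index is at most $1/v$. Let $K(v)$ be the largest number of $v$-large entries in one list. For small $v$ we have $1\le K(v)\le1/v$, so
$$\beta=\limsup_{v\to0}\frac{\ln K(v)}{\ln(1/v)}\in[0,1].$$
We show that many large entries at one scale force many more at a smaller scale.

Fix a small $v$, and put $K=K(v)$ and $T=\lceil v^{-1/\gamma}\rceil$. Let core $p$ attain $K$, and let $p'$ be another core. Call an entry *small* if it is below $2v$.

**Claim.** *The small entries among the first $T$ entries of $p'$ sum to at least $K$.*

Suppose not. Cut these $T$ entries into consecutive groups, closing a group as soon as its small entries sum to at least 1. There are at most $K$ groups, and the small entries of each sum to at most 2. Alternate between running $p$ through its next $v$-large entry and running the next group of $p'$. This produces at least $T$ iterations.

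We have $V\ge v$ initially and after each $v$-large entry. During a group, Lemma 3(c) gives $V\ge e^{-6}v$. Each run of $p$ has at most $1/v$ iterations, so Lemma 3(a) gives $V\ge v/(e^6+1)$ during it. Thus $G(T)\ge T^{-\gamma}/(e^6+1)$, which is false for small $v$. This proves the claim.

Entries below $K/(2T)$ contribute at most $K/2$ to the sum in the claim. The remaining small entries lie in $O(\ln(1/v))$ dyadic ranges $[u,2u)$ with $K/(2T)\le u<2v$. Hence one such range contains at least $K/(Cu\ln(1/v))$ entries, for an absolute constant $C$.

Because $\gamma>1/2$, their indices are at most $T\le1/(4v^2)<1/u^2$ when $v$ is small. They are therefore $u^2$-large, and
$$\frac{\ln K(u^2)}{\ln(1/u^2)}\ \ge\ \frac12+\frac{\ln K}{2\ln(1/u)}-o(1)\ \ge\ \frac12+\frac{\ln K}{2\ln(2T/K)}-o(1).$$
Let $v\to0$ along a sequence attaining $\beta$. Then $u\to0$ as well, and
$$\beta\ge\frac12+\frac{\beta}{2(1/\gamma-\beta)}=\frac1{2(1-\gamma\beta)}.$$
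It follows that $1\le2\beta(1-\gamma\beta)\le1/(2\gamma)<1$, a contradiction. ∎
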